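# The Search Complexity of the Quickest Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal N$ be a network with integer capacities and transmission times. The quickest flow problem asks for the least time $T(v)$ in which $v$ units of flow can be sent from the source to the sink. Binary search solves it with $O(\log v)$ minimum cost flow computations, either on the time axis or on the axis of static flow values.

We show that $\sqrt{2\log_2 v}+O(\log\log v)$ computations suffice if both axes are searched together. Up to the second term, this is optimal among deterministic methods which learn about $\mathcal N$ only by attaching a return network to its source and sink and computing a minimum cost circulation. In the same model, either axis alone requires $\Theta(\log v)$ computations.

Finally, on every network our algorithm needs only $O(\log\log V)$ computations on average over the demands $v=1,\dots,V$. This order is again optimal in the model.

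## 1 Introduction

In a dynamic network each arc has a capacity and a transmission time. Ford and Fulkerson [3] showed that the largest amount $F(T)$ of flow that can reach the sink by time $T$ is obtained from one minimum cost flow computation. The *quickest flow problem (QFP)* is the inverse problem: given $v$, find the least integer $T=T(v)$ with $F(T)\ge v$.

Burkard, Dlaska and Klinz [2] noticed that the convex function $F$ can be examined in two ways, each at the price of one minimum cost flow. A *$T$-probe* prescribes a time and finds the slope of $F$ there. A *$\Delta$-probe* prescribes a slope and finds where it occurs. Binary search with either kind needs $O(\log v)$ probes. These authors also tested a hybrid which keeps an interval on each axis and solves three flow problems per iteration. It took very few iterations, but they gave no bound for it.

This suggests a question which does not seem to have been studied: *how many minimum cost flow computations does a quickest flow need when both axes are available?* We answer it for integer data. Besides the two classical probes we admit any minimum cost circulation problem that arises by attaching a return network to the source and the sink. For deterministic methods the worst case is as follows, where all logarithms are binary.

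| Probes admitted | Number necessary and sufficient |
|---|---|
| $T$-probes only, or $\Delta$-probes only | $\Theta(\log v)$ |
| $T$-probes and $\Delta$-probes | $2\sqrt{\log v}\pm O(\log\log v)$ |
| all probes | $\sqrt{2\log v}\pm O(\log\log v)$ |

The upper bounds of the first row are those of [2]. The square root has a simple source: once $k$ bits of the final slope are known, a single probe yields about $k$ further bits of the time. The lower bounds count probes and are not bounds on the running time of arbitrary algorithms.

As far as we know, all earlier reductions of the *(QFP)* to minimum cost flows have bounds of at least logarithmic order in $v$. This includes the refined bounds for Newton's method due to Radzik [8] and to Rote (reported in [2]). Lin and Jaillet [6] and Saho and Shigeno [10] avoid the search by modifying particular flow algorithms. For $n$ nodes, $m$ arcs and largest transmission time $\tau_{max}$, they obtain the running times $O(nm\log(n^2/m)\log(n\tau_{max}))$ and $O(nm^2\log^2 n)$, respectively.

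Our reduction works with any solver, for instance the almost-linear one of [1]. With Orlin's algorithm [7] it takes $O(\sqrt{\log v}\; m\log n\,(m+n\log n))$ arithmetic operations. For $m=O(n)$ and data of $\Theta(n)$ bits this is $O(n^{5/2}\log^2 n)$, while the bounds of [2, 6, 10] are at least of order $n^3$.

Minimax search for the root of a convex function goes back to Gross and Johnson [4]. The closest result is due to Wang, Chen and Xia [11]. They prove that, for slopes in a fixed range, the least worst case error after $k$ queries of value and subgradient is $\exp(-k\ln k+O(k))$. Their queries are our $T$-probes. Bisection of arguments and of slopes also occur, as alternative rules for approximating a convex function, in Rote [9].

Section 2 defines the model. Section 3 contains the algorithms and Section 4 the matching lower bounds. Section 5 treats the average over all demands, and Section 6 lists some open questions.

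## 2 Probes of the Value Function

Let $\mathcal N=(G,c,\tau)$ have nonnegative integer capacities and transmission times, a source $s$ and a sink $s'$. For a static flow $g$ from $s$ to $s'$ we write $|g|\ge 0$ for its value and $\tau(g)=\sum\tau_{ij}g_{ij}$ for its cost. Let $|g_{max}|>0$ be the maximum flow value, and let $T_0$ be the length of a shortest path of positive capacity from $s$ to $s'$. By [3], the value of a maximum dynamic flow for the period $[0,T]$ is

$$F(T)=\max_g\,\{(T+1)|g|-\tau(g)\}. \tag{1}$$

We use (1) for all real $T$. The following properties are standard, cf. [2, Sections 3 and 4.3]. The function $F$ is convex and piecewise linear, with integer breakpoints and integer slopes. It vanishes exactly for $T\le T_0-1$, and its last slope is $|g_{max}|$. Hence $F(T)=v$ has a unique real solution $T^*$ for each integer $v\ge1$, and $T(v)=\lceil T^*\rceil$. In bounds containing $\log\log v$ we assume $v\ge4$.

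The subgradients of $F$ form a nondecreasing staircase

$$\Gamma=\{(T,\Delta):\Delta\in\partial F(T)\}.$$

**Definition 1:** A *probe* attaches to $\mathcal N$ a return network, with arbitrary costs and flow bounds, which meets $\mathcal N$ only in $s$ and $s'$. It then minimizes $\tau(g)+\varphi(|g|)$, where $\varphi(z)$ is the least cost of returning $z\ge0$ units from $s'$ to $s$. The *curve* of the probe is

$$C=\{(T,\Delta):-(T+1)\in\partial\varphi(\Delta)\}.$$

Its *answer* is the set $\Gamma\cap C$, together with $F(T)$ and $\partial F(T)$ for every point $(T,\Delta)$ of this set. □

A probe is one minimum cost circulation problem. Let $g$ be an optimal flow and $\pi$ an optimal node potential, and put $\Delta=|g|$ and $T+1=\pi(s')-\pi(s)$. By complementary slackness, $(T,\Delta)\in\Gamma\cap C$ and $F(T)=(T+1)\Delta-\tau(g)$. For integer data, $g$ and $\pi$ can be chosen integer. Our algorithms use only this one integer point and its function value, while the lower bounds allow the full answer.

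A return arc of infinite capacity and cost $-(T+1)$ gives a *$T$-probe*, which cuts $\Gamma$ vertically. A return arc with prescribed flow $\Delta$ gives a *$\Delta$-probe*, which cuts it horizontally. In general $\varphi$ is convex, and therefore

$$C\text{ contains no points }(T,\Delta),(T',\Delta')\text{ with }T<T'\text{ and }\Delta<\Delta'. \tag{2}$$

**Definition 2:** A *search method* is given $v$, $T_0$ and $|g_{max}|$. It obtains all further information on $\mathcal N$ from adaptively chosen probes, and it must output $T(v)$. A randomized search method may toss coins but must always be correct. □

Binary search on either axis, Newton's method and the interpolation algorithm of [2] are search methods in this sense.

## 3 Algorithms Which Search on Both Axes

Call a point $(T,\Delta)\in\Gamma$ *left* if $F(T)<v$ and *right* if $F(T)>v$. If a probe returns a point with $F(T)=v$, we stop at once. We maintain a left point $(T_l,\Delta_l)$ and a right point $(T_u,\Delta_u)$. All slopes of $F$ between them lie in $[\Delta_l,\Delta_u]$.

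### 3.1 A Starting Pair

Let $\Delta_{max}=\min\{v,|g_{max}|\}$.

**Lemma 1:** *With $\log\log v+O(1)$ $\Delta$-probes one can find either $T(v)$, or a left and a right point such that $\Delta_l$ is a power of two and $\Delta_u\le2\Delta_l$.*

*Proof:* The point $(T_0-1,1)$ is left. Probe the slope $\Delta_{max}$, and let $T$ be the time returned. If $F(T)\le v$, then $T(v)=T+\lceil(v-F(T))/\Delta_{max}\rceil$. Indeed, either $\Delta_{max}=|g_{max}|$ and $F$ is linear beyond $T$, or $\Delta_{max}=v$ and $F(T+1)\ge v$.

Otherwise we have a right point. List the powers of two below $\Delta_{max}$, followed by $\Delta_{max}$. Binary search in this list finds two neighbours which give a left and a right point. □

### 3.2 The Step Algorithm

A short interval of slopes gives a short interval of times.

**Lemma 2:** *Let all slopes of $F$ between $T$ and $T^*$ lie in $[\Delta_l,\Delta_u]$, where $\Delta_l>0$. Put $r=v-F(T)$, and let $J(T)$ be the closed interval with ends $T+r/\Delta_u$ and $T+r/\Delta_l$. Then $T^*\in J(T)$ and*

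$$|J(T)|\le\frac{\Delta_u-\Delta_l}{\Delta_l}\,|T^*-T|.$$

*Proof:* We have $r=\bar\Delta\,(T^*-T)$ for some $\bar\Delta\in[\Delta_l,\Delta_u]$, and $|J(T)|=|r|(\Delta_u-\Delta_l)/(\Delta_l\Delta_u)$. □

To exploit this, a probe should land in $J(T)$ and should also halve $[\Delta_l,\Delta_u]$. One probe can do both. The *step probe* with parameters $x\le y$ and $\Delta_c>0$ has two return arcs. The first has capacity $\Delta_c$ and cost $-(y+1)$. The second has infinite capacity and cost $-(x+1)$.

**Lemma 3:** *Let $x\le T^*\le y$, and let the step probe return $(T,\Delta)$. Then $x\le T\le y$. If the point is left, then $\Delta\ge\Delta_c$. If it is right, then $\Delta\le\Delta_c$.*

*Proof:* The two return arcs have reduced costs $T-y$ and $T-x$. The second cannot be saturated, so $T\ge x$. If $T>y$, both arcs are empty and $0\in\partial F(T)$, which is impossible for $T>T^*$. For a left point we have $T<y$, so the first arc is saturated. For a right point we have $T>x$, so the second arc is empty. □

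The *step algorithm* starts from the pair of Lemma 1 and puts $(T^{(0)},\Delta^{(0)})=(T_l,\Delta_l)$. Iteration $k=0,1,\dots$ proceeds as follows.

1. If $\Delta_u-\Delta_l\le1$, then $F$ is on $[T_l,T_u]$ the maximum of the two known supporting lines, because its slopes are integers. Compute $T(v)$ and stop.
2. Compute $J_k=J(T^{(k)})$. If $|J_k|<1$, then $T(v)$ is $\lceil\min J_k\rceil$ or the next integer. Decide this by one $T$-probe and stop.
3. Make the step probe with $x=\lfloor\min J_k\rfloor$, $y=\lceil\max J_k\rceil$ and $\Delta_c=\lfloor(\Delta_l+\Delta_u)/2\rfloor$. Call the resulting point $(T^{(k+1)},\Delta^{(k+1)})$, and let it replace the stored point on its side.

**Theorem 1:** *The step algorithm finds $T(v)$ with at most*

$$\min\{\sqrt{2\log v},\ \log\Delta_{max}\}+\log\log v+O(1)$$

*probes. Each probe adds at most two arcs to $\mathcal N$, and their finite data are integers of absolute value $O(T_0+v)$.*

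*Proof:* Let $d_k$ be the value of $\Delta_u-\Delta_l$ at the beginning of iteration $k$, and let $e_k=|T^{(k)}-T^*|$. Initially $d_0\le\Delta_l$ and $e_0\le v$. By Lemma 3, $\Delta_l$ never decreases and $d_{k+1}\le\lceil d_k/2\rceil$. Thus $d_k-1\le2^{-k}(d_0-1)$, and

$$d_k\le2^{1-k}d_0\le 2^{1-k}\Delta_l\qquad\text{whenever }d_k\ge2. \tag{3}$$

Suppose that iteration $k$ reaches Step 3. Then $|J_k|\ge1$, and Lemmas 2 and 3 give

$$e_{k+1}\le|J_k|+1\le2|J_k|\le\frac{2d_k}{\Delta_l}\,e_k\le2^{2-k}e_k. \tag{4}$$

By induction,

$$e_k\le2^{k(5-k)/2}\,e_0. \tag{5}$$

Consequently $1\le|J_k|\le2^{1-k}e_k\le v\cdot2^{2-(k-1)(k-2)/2}$, which implies $k\le\sqrt{2\log v}+4$. From (3) we also get $k\le\log\Delta_{max}$. Adding the probes of Lemma 1 gives the bound. The claim on the data follows from $e_k\le8v$. □

One more $T$-probe, at $T(v)$, yields a static flow whose temporal repetition gives the quickest flow, as in [2]. Hence the *(QFP)* is solved in $O(\sqrt{\log v}\cdot MIN(n,m)+nm)$ time, where $MIN(n,m)$ is the time for finding a minimum cost circulation with optimal potentials.

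### 3.3 Using Only the Classical Probes

**Theorem 2:** *$T(v)$ can be found with $2\sqrt{\log v}+\log\log v+O(1)$ probes, each of which is a $T$-probe or a $\Delta$-probe.*

*Proof:* Start from Lemma 1 and bisect $[\Delta_l,\Delta_u]$ by $p=\lceil\sqrt{\log v}\rceil+2$ $\Delta$-probes. Unless Step 1 finishes the computation, we then have $\Delta_u-\Delta_l\le2^{1-p}\Delta_l$, as in (3).

Now keep $\Delta_l$ and $\Delta_u$ fixed and begin with $T=T_l$, so that $T^*-T\le v$. While $|J(T)|\ge1$, replace $T$ by $\lfloor\min J(T)\rfloor$ and make a $T$-probe there. The iterates remain in $[T_l,T^*]$, so Lemma 2 applies. As in (4), each probe multiplies $T^*-T$ by at most $2^{2-p}$. After at most $\lceil\sqrt{\log v}\rceil$ such probes, Step 2 finishes. □

**Remark 1:** Without the rounding, this argument applies to any increasing convex function with a starting pair satisfying $0<\Delta_u\le2\Delta_l$. Making $\lfloor k/2\rfloor$ $\Delta$-probes and then $\lceil k/2\rceil$ $T$-probes multiplies the error by at most $2^{-\lfloor k^2/4\rfloor}$. Thus the optimal rate $\exp(-k\ln k+O(k))$ of [11] is surpassed as soon as slopes can be prescribed.

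## 4 Lower Bounds

### 4.1 Windows and Boxes

All our examples consist of parallel arcs from $s$ to $s'$, which may be subdivided if a simple graph is wanted. For a function $H$, let $\hat H$ be the piecewise linear function which interpolates $H$ at the integers.

**Lemma 4:** *Let $H\not\equiv0$ be convex, integer at the integers, zero for $T\le0$, and linear for large $T$. Then $\hat H$ is the value function of a network of parallel arcs, with one arc for each breakpoint of $\hat H$.*

*Proof:* For each breakpoint $t$ take an arc with transmission time $t+1$ and capacity $c_t=H(t+1)-2H(t)+H(t-1)$. Then (1) equals $\sum_t c_t\max\{T-t,0\}=\hat H(T)$. □

**Definition 3:** A family of value functions has the *window* $[x,y]$ if its members coincide outside this interval. Its *box* is then $[x,y]\times[F'_-(x),F'_+(y)]$, where $F$ is any member. Two boxes are *separated* if every point of one is smaller in both coordinates than every point of the other. □

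The part of $\Gamma$ over the window lies in the box. So a probe whose curve misses the box has the same answer for all members of the family. By (2), every probe misses at least one of two separated boxes.

For randomized methods we average over a random input, following Yao [12].

**Lemma 5:** *Fix $v$ and a finite tree in which every inner node has two children. Let the leaves be value functions with common $T_0$ and $|g_{max}|$, and let each node have a box belonging to the family of leaves below it. Assume for every inner node that*

(i) *each admitted probe misses the box of at least one child, and*

(ii) *$T(v)$ is not constant on the leaves below the node.*

*Choose a leaf by descending with fair coin tosses. Then the expected number of probes of any search method is at least half the expected depth of this leaf.*

*Proof:* We may fix the coins of the method. Put a marker on the root. At each probe, move it down the random path until it enters a node whose box the probe misses, or a leaf. All leaves below the marker give the same answers so far. Hence the next action of the method is independent of the unused tosses.

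By (i), each step of the marker ends its move with probability at least $1/2$. So it makes at most two steps per probe in expectation. By (ii), the method cannot stop before the marker is on a leaf. □

### 4.2 Hiding a Breakpoint

The adversary keeps a breakpoint of $F$ exactly at height $v$ and moves it away from each probe. The idea of giving up a small share of the slope change at each $T$-probe occurs in [11, Lemma 4.1]. Here we must also control how the two axes interact.

**Definition 4:** A *state* $(H,t,a,b,w)$ consists of integers $t$, $0<a<b$ and $w\ge1$, and a maximum $H$ of finitely many linear functions with integer coefficients. We require $H(T)=0$ for $T\le0$, and

$$H(T)=v+\max\{a(T-t),\,b(T-t)\}\qquad\text{for }|T-t|\le2w.$$

The state has the window $[t-w,t+w]$ and the box $[t-w,t+w]\times[a,b]$. □

The network of $\hat H$ has $T(v)=t$. For $0<a<b$ and $1\le w\le v/(2a)$ we obtain an *initial state* from $t=\lceil v/a\rceil$ and $H(T)=\max\{0,\,v+a(T-t),\,v+b(T-t)\}$.

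**Lemma 6:** *Let a state and integers $\sigma\ge1$, $w'\ge1$ and $a<a'<b'<b$ be given. Put*

$$t'=t-\sigma,\qquad x_-=\frac{a\sigma}{a'-a},\qquad x_+=\frac{b\sigma}{b-b'},$$

$$H'(T)=\max\{H(T),\ v+a'(T-t'),\ v+b'(T-t')\}.$$

*Assume that $[t'-x_-,t'+x_+]\subseteq[t-w,t+w]$ and $2w'\le\min\{x_-,x_+\}$. Then $(H',t',a',b',w')$ is a state. Its window lies in the old window, and $H'=H$ outside the old window.*

*Proof:* Write $x=T-t'$. The inequality

$$\max\{a'x,b'x\}\ge\max\{a(x-\sigma),b(x-\sigma)\}$$

holds exactly for $-x_-\le x\le x_+$. Its right side equals $H(T)-v$ on the old window, and by convexity it is at most $H(T)-v$ everywhere. Hence $H'(T)=v+\max\{a'x,b'x\}$ for $-x_-\le x\le x_+$, and $H'=H$ elsewhere. Since $H$ is positive on its window, $H'$ still vanishes for $T\le0$. □

Thus the networks obtained from a state by repeated use of Lemma 6 form a family with the window and the box of that state. They share $T_0$ and $|g_{max}|$.

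Now let $K\ge12$ and $S$ be integers. Consider a state with $S\le a<b\le2S$ which satisfies

$$d:=b-a\ge K,\qquad w\ge11S. \tag{6}$$

Put

$$\gamma=\lceil d/K\rceil,\qquad d'=\lfloor(d-1)/2\rfloor-\gamma,\qquad\delta=\left\lfloor\frac{dw}{11KS}\right\rfloor\ge1 .$$

A *split* produces a first child with $\sigma=5\delta$ and a second child with $\sigma=2\delta$. There are three kinds.

| Kind | $[a',b']$ of first child | $[a',b']$ of second child | $w'$ |
|---|---|---|---|
| $T$-split | $[a+\gamma,\,b-\gamma]$ | $[a+\gamma,\,b-\gamma]$ | $\delta$ |
| $\Delta$-split | $[a+\gamma,\,a+\gamma+d']$ | $[b-\gamma-d',\,b-\gamma]$ | $\lfloor S\delta/d\rfloor$ |
| full split | $[a+\gamma,\,a+\gamma+d']$ | $[b-\gamma-d',\,b-\gamma]$ | $\delta$ |

**Lemma 7:** *Under (6), both children satisfy the assumptions of Lemma 6. Moreover:*

(i) *After a $T$-split, every $T$-probe misses the box of some child. The same holds for $\Delta$-splits and $\Delta$-probes, and for full splits and arbitrary probes.*

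(ii) *The new value of $d$ is at least $(1-6/K)d$ after a $T$-split, and at least half of this after the other splits.*

(iii) *The new value of $w$ is at least $w/(44K)$ after a $\Delta$-split, and at least $d/S$ times this after the other splits.*

*Proof:* From $d\ge K$ we get $\gamma\le2d/K$ and $d'\ge d/2-3d/K>0$, which proves (ii).

Both $a'-a$ and $b-b'$ lie between $d/K$ and $d$, and $d\le S$. Hence

$$2w'\le2S\delta/d\le x_\pm\le10KS\delta/d,\qquad\sigma\le KS\delta/d .$$

Since $11KS\delta/d\le w$, Lemma 6 applies.

For $w'=\delta$ the windows $[t-6\delta,t-4\delta]$ and $[t-3\delta,t-\delta]$ are disjoint. In the last two rows of the table the slope intervals are disjoint, because $2(\gamma+d')<d$. So a full split gives separated boxes, and (i) follows.

Statement (iii) follows from $\lfloor z\rfloor\ge z/2$ for $z\ge1$. □

**Theorem 3:** *For every $v$ and every deterministic search method there is a network of $O(\log v)$ parallel arcs on which the number of probes is at least*

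(i) *$\sqrt{2\log v}-O(\log\log v)$;*

(ii) *$2\sqrt{\log v}-O(\log\log v)$, if the method uses only $T$-probes and $\Delta$-probes;*

(iii) *$\Omega(\log v)$, if it uses only $T$-probes or only $\Delta$-probes.*

*For randomized search methods, half of the bounds (i) and (iii) hold for the expected number of probes.*

*Proof:* At each probe the adversary splits its state, passes to a child whose box the probe misses, and answers as the network of this child would. Suppose that $k$ successive splits are always possible. Then the method needs at least $k$ probes. For after fewer probes, one more split gives two networks which agree with all answers but differ in $T(v)$. Each $H$ is a maximum of at most $2k+3$ linear functions, so the networks have $O(k)$ arcs.

For (i) and (ii), take $K=12k$, $S=2^kK$ and the initial state with $a=S$, $b=2S$ and $w=w_0=\lfloor v/(2S)\rfloor$. Use full splits for (i). For (ii), use the split named after the probe.

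Note that $(1-6/K)^k\ge1/2$. So after fewer than $k$ splits, of which $p$ were $\Delta$-splits or full splits, we have $d\ge2^{-p-1}S\ge K$. By Lemma 7(iii),

$$w\ge w_0\,(44K)^{-k}\,2^{-E},$$

where $E$ sums the current value of $p+1$ over all $T$-splits and full splits made so far. In case (i) we have $E\le k(k+1)/2$. In case (ii) we have $E\le(k-p)(p+1)\le(k+1)^2/4$. Thus (6) holds before each of the $k$ splits if

$$\log v\ge k^2/2+O(k\log k),\qquad\text{respectively}\qquad\log v\ge k^2/4+O(k\log k).$$

Solving for $k$ proves (i) and (ii).

For $\Delta$-probes alone, use $\Delta$-splits with $K=12$, $S=12\cdot4^k$ and the same form of initial state. Then $d\ge4^{-k}S=K$ and $w\ge528^{-k}w_0$ throughout. So (6) holds for some $k=\Omega(\log v)$.

For $T$-probes alone we need a wider range of slopes. Let $k=\lfloor\log_{10}(v/2)\rfloor$, and start with $a=1$, $b=4^{k+1}$ and $w=10^k$. Apply Lemma 6 with $a'=2a$, $b'=b/2$, $w'=w/10$ and $\sigma\in\{5w',2w'\}$. Here $x_-=\sigma$ and $x_+=2\sigma$, so its assumptions hold. The two windows are disjoint, and this split can be made $k$ times.

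In cases (i) and (iii) the splits do not depend on the probes. They therefore form a complete binary tree of depth $k$, to which Lemma 5 applies. □

**Remark 2:** In case (i) we may take any smaller $k$, and $|g_{max}|=24k\,2^k$. So the term $\log\Delta_{max}$ of Theorem 1 is asymptotically sharp as well. Part (iii) supplies examples with $\Omega(\log v)$ iterations for Newton's method, improved binary search and the interpolation algorithm. Worst case examples for these methods were asked for in [2, Section 7].

## 5 The Average over All Demands

The examples of Section 4 are built for one particular demand. In the experiments of [2], the number of iterations hardly depended on the instance. We now show that no network is hard for the step algorithm for many demands at once. The bound resembles that of interpolation search in a random table [13], but here the function is arbitrary.

### 5.1 An Upper Bound for Every Network

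**Theorem 4:** *Let $\mathcal N$ be any network with integer data, $V\ge4$ and $0<\eta\le1$. For all but $\eta V$ of the demands $v\in\{1,\dots,V\}$, the step algorithm makes at most*

$$3\log\log V+\sqrt{2\log(1/\eta)}+O(1)$$

*probes. In particular, the mean number of probes is at most $3\log\log V+O(1)$.*

*Proof:* For a power of two $Q$, let $D_Q$ be the set of demands $v\le V$ whose root satisfies $\partial F(T^*)\subseteq[Q,2Q]$. Each demand lies in at most two of these sets. Define a measure $\mu_Q$ by placing at $F(T)$, for each breakpoint $T$, the length of $\partial F(T)\cap[Q,2Q]$ divided by $Q$. Its total mass is at most one.

Put $\lambda=12/\eta$. Call $v\in D_Q$ *exceptional* if

$$\mu_Q([v-\rho,v+\rho])>\lambda\rho/|D_Q|\qquad\text{for some }\rho\ge1 .$$

We count these demands by the covering argument for the maximal inequality of Hardy and Littlewood [5]. Choose one such interval for each of them, and pass to a minimal subfamily with the same union. No point lies in three of its members, so their radii sum to at most $2|D_Q|/\lambda$. An interval of radius $\rho\geq 1$ contains at most $3\rho$ integers. Hence $D_Q$ has at most $6|D_Q|/\lambda$ exceptional demands, and there are at most $\eta V$ in all.

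Let $v$ be any other demand, and suppose that Lemma 1 ends with a pair for which $\Delta_l=Q$. Every integer in $(F(T_l),v]$ belongs to $D_Q$. In the notation of Theorem 1 this gives $e_0\le|D_Q|/Q$. All later points have slopes in $[Q,2Q]$.

We claim that

$$d_{k+1}\le2\,|\Delta^{(k+1)}-\Delta^{(k)}|. \tag{7}$$

If the two points lie on opposite sides, the difference of their slopes is $d_{k+1}$. Otherwise it is $d_k-d_{k+1}\ge\lfloor d_k/2\rfloor\ge d_{k+1}/2$, since $d_k\ge2$.

Let $k\ge2$, so that $e_{k+1}\le e_k$ by (4). Both $F(T^{(k)})$ and $F(T^{(k+1)})$ are within $\rho=2Qe_k$ of $v$. We have $\rho\ge1$, because $F(T^{(k)})$ is an integer different from $v$. Therefore

$$|\Delta^{(k+1)}-\Delta^{(k)}|\le Q\,\mu_Q([v-\rho,v+\rho])\le2Q^2\lambda e_k/|D_Q| .$$

Put $\varepsilon_k=8Q\lambda e_k/|D_Q|$. Together with (4) and (7), the last inequality gives $\varepsilon_{k+2}\le\varepsilon_k^2$.

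Since $\varepsilon_0\le8\lambda$, inequality (5) shows that $\varepsilon_{k_0}\le1/2$ for $k_0=5+\lceil\sqrt{2\log(16\lambda)}\rceil$. Hence $\varepsilon_{k_0+2j}\le2^{-2^j}$ as long as the algorithm runs. On the other hand, $2Qe_k\ge1$ implies $\varepsilon_k\ge1/V$. So there are at most $k_0+2\log\log V+O(1)$ iterations.

Adding the probes of Lemma 1 proves the first statement. The second follows by integration over $\eta$. □

### 5.2 A Matching Order of Growth

**Theorem 5:** *For every $V\geq 4$ and every search method, randomized or not, there is a network on which the mean number of probes over $v=1,\dots,V$ is at least $\frac14\log\log V-O(1)$.*

*Proof:* We may assume that $V$ is large. Put $h=\lfloor\frac12\log\log V\rfloor$, $K=h^3$ and $R=\lceil\sqrt V\rceil$. Let $P$ be the largest power of $K$ not exceeding $R$. For $1\le i\le h+1$ put

$$\ell_i=P\,K^{-3^{i+1}},\qquad u_i=\ell_i/K .$$

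These are positive integers, since $3^h\le(\log V)^{0.8}$. The intervals $[j\ell_i,(j+1)\ell_i]$, $j\ge0$, are the *cells* of level $i$.

A cell $I$ of level $i\le h$ carries a function $\beta_I$ which vanishes outside $I$. At distance $x$ from the nearer end of $I$, its value is

$$x^2\ \ (x\le u_i),\qquad2u_i^2-(2u_i-x)^2\ \ (u_i\le x\le2u_i),\qquad2u_i^2\ \ (x\ge2u_i).$$

Choose independent fair bits $\xi_I$, and put

$$H_i(T)=(h+1)T^2+\sum_{\text{level}(I)\le i}\xi_I\beta_I(T)\qquad(0\le T\le2R).$$

These functions are continuously differentiable, and $2\le H_i''\le4h+2$ almost everywhere. Hence $2T\le H_i'(T)\le(4h+2)T$. Extend $H_h$ by zero on the left and by its tangent on the right, and take the network of Lemma 4.

For $v\le V$ let $t_i\in(0,R]$ solve $H_i(t_i)=v$, and let $I_{i+1}$ be the leftmost cell of level $i+1$ containing $t_i$. The *depth* of $v$ is the least $i<h$ for which $t_i$ is closer than $4u_{i+1}$ to an end of $I_{i+1}$. If there is no such $i$, the depth is $h$. For fixed bits and fixed $i$, the closeness condition holds for

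$$O(R/\ell_{i+1})\cdot O(u_{i+1}hR)=O(hV/K)$$

demands. So all but $O(V/h)$ demands have depth $h$, and the mean depth is $h-O(1)$.

Now fix $v$ and generate the bits in two stages. First draw all of them. Then, for $i=0,1,\dots$ until the depth is reached, draw the bit of $I_{i+1}$ again. The choice of this cell depends only on levels up to $i$, so the final bits are still independent and fair. Given the first stage, the second is a random descent in a binary tree. A node at depth $i$ has the window $I_{i+1}$.

We verify the assumptions of Lemma 5 at an inner node of depth $i$. Write $u=u_{i+1}$. If the new bit is $0$, then $t_{i+1}=t_i$. If it is $1$, then $H_i$ is raised by the constant $2u^2$ on $[t_i-u,t_i]$. Since $t_i\ge4u$, the function $H_i$ grows by at least $6u^2$ on this interval. So the new root $t'$ lies in it, and

$$t_i-t'\ge\frac{2u^2}{(4h+2)R}\ge\frac{2K^6\ell_{i+2}}{4h+2}\ge4\ell_{i+2}.$$

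The windows of the two children therefore lie in $I_{i+1}$, with a gap of length at least two between them. On this gap the value functions below the two children differ by the constant $2u^2$, and they have a breakpoint in its interior. Hence the two boxes are separated.

All functions $\beta_I$ of deeper levels vanish at the ends of these two windows. So $T(v)$ lies in the window of the child chosen, and it is not constant below the node. Finally, $T_0=1$ for all leaves, and $|g_{max}|$ is fixed by the first stage.

By Lemma 5, the expected number of probes for $v$ is at least half the expected depth of $v$. Averaging over $v$ and choosing the worst bits gives $h/2-O(1)$. □

## 6 Summary and Concluding Remarks

For integer data, a quickest flow can be found with $\sqrt{2\log v}+O(\log\log v)$ minimum cost flow computations. No deterministic search method improves the leading term. The gain comes from using both axes, since each alone needs a logarithmic number of probes. Averaged over the demands up to $V$, the optimal number of probes is $\Theta(\log\log V)$.

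Several questions remain open.

(1) For randomized search methods, the factor in front of $\sqrt{\log v}$ lies between $1/\sqrt2$ and $\sqrt2$. We do not know its value.

(2) Our lower bounds do not cover reductions which alter the interior of $\mathcal N$ or join several copies of it. Can such a reduction manage with $o(\sqrt{\log v})$ flow problems of linear size and little other work?

(3) We have made no computational experiments. The step algorithm solves one flow problem per iteration where the hybrid of [2] solves three, so a practical comparison would be of interest.

## References

[1] van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. 64th IEEE Symp. Foundations of Computer Science*, arXiv:2309.16629

[2] Burkard RE, Dlaska K, Klinz B (1993) The quickest flow problem. *ZOR – Methods and Models of Operations Research* 37:31–58

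[3] Ford LR, Fulkerson DR (1962) *Flows in Networks*, Princeton University Press, Princeton

[4] Gross O, Johnson SM (1959) Sequential minimax search for a zero of a convex function. *Mathematical Tables and Other Aids to Computation* 13:44–51

[5] Hardy GH, Littlewood JE (1930) A maximal theorem with function-theoretic applications. *Acta Mathematica* 54:81–116

[6] Lin M, Jaillet P (2015) On the quickest flow problem in dynamic networks – a parametric min-cost flow approach. *Proc. 26th ACM-SIAM Symp. Discrete Algorithms* 1343–1356

[7] Orlin JB (1993) A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41:338–350

[8] Radzik T (1992) Newton's method for fractional combinatorial optimization. *Proc. 33rd IEEE Symp. Foundations of Computer Science* 659–669

[9] Rote G (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48:337–361

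[10] Saho M, Shigeno M (2017) Cancel-and-tighten algorithm for quickest flow problems. *Networks* 69:179–188

[11] Wang J, Chen H, Xia Y (2027) Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638

[12] Yao AC (1977) Probabilistic computations: toward a unified measure of complexity. *Proc. 18th IEEE Symp. Foundations of Computer Science* 222–227

[13] Yao AC, Yao FF (1976) The complexity of searching an ordered random table. *Proc. 17th IEEE Symp. Foundations of Computer Science* 173–177
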